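# AI-Assisted Classification under Calibrated Disclosure: Exact Error Exponents and a Sharp Trust Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

How much of the harm from correlation neglect and misplaced trust can an AI assistant undo while staying calibrated? Kong et al. (2026) study a worker who adds an AI's log-odds, weighted by her trust $\hat\beta$, to her own, although the two share evidence. They find regions where the human alone or the AI alone beats the team. We let a designer who knows the model replace the AI's log-odds by any calibrated report computed from them. For Gaussian cues and a symmetric prior, we determine the best error exponent as both capabilities grow in proportion. In this limit, when some evidence is shared and each agent holds some privately, the best report makes the team beat the human at every trust level. It makes the team beat the AI in every such deployment if and only if $\hat\beta\ge(1+\sqrt2)/4$. Deterministic order-preserving reports are much weaker: they lower the AI capability needed to beat the human's exponent by a factor of at most $1+\hat\beta^2/16$. For $\hat\beta=1$ we also prove a bound that needs no limit. Some calibrated report keeps the worker's error within a factor of 17 of the Bayes-rational error, and an additive version holds for non-Gaussian cues.

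## 1 Introduction

People often treat overlapping sources as independent (Enke and Zimmermann, 2019). Kong et al. (2026) work out the consequences for AI-assisted classification. Their phase diagram has an *impairment* region, where the human does best alone, an *automation* region, where the AI does best alone, and a *complementarity* region between them. Accordingly they recommend withholding the AI's signal, automating, or showing the signal. A designer has more options than these three, because the AI's output can be rounded, suppressed or randomized and still be a calibrated probability. This paper determines how far such changes can move the diagram.

We keep their Gaussian cues, symmetric prior and correlation-neglecting worker. The designer knows the parameters but sees only the AI's log-odds on each case. The phase diagram is unchanged when both capabilities are multiplied by a common factor, so it is also a comparison of error exponents as that factor grows. We use this comparison throughout, except in our last result. Unless stated otherwise, the agents share some evidence and each holds some privately.

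Our first results give the optimal exponent and the phase diagram it produces. The impairment region disappears at every trust level. The automation region, which under full disclosure exists at every trust level, disappears exactly when
$$\hat\beta\ \ge\ \frac{1+\sqrt2}{4}\approx0.604 .$$
When $\hat\beta\le1$ and overlap is high enough for full disclosure to cause impairment, the best report attains the Bayes-rational exponent.

Our second result shows what these gains require. Rounding, binning and abstaining on uncertain cases all preserve the order of the AI's evidence. For $\hat\beta\le1$, such policies lower the capability at which the team first beats the human's exponent by at most one seventeenth.

Our last result holds at every capability level, for a worker with $\hat\beta=1$. We construct a calibrated report whose error exceeds the Bayes-rational error by at most 16 times the error of an observer who sees all the cues of both agents. For non-Gaussian cues, the construction matches any uncalibrated report up to eight times the Bhattacharyya coefficient of those cues.

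The closest work is Kong et al. (2026) and its regression predecessor, Amin et al. (2026). Agarwal et al. (2025) optimize disclosure when human accuracy depends only on the displayed probability, an assumption that shared evidence typically violates. Dreyfuss and Hoong (2025) show that coarsening a score at chosen thresholds helps biased users, and our second result limits that kind of policy in the present model. Vodrahalli et al. (2022) improve decisions by giving up calibration, Feng and Tang (2025) allow a budget of calibration error, and Corvelo Benz and Gomez Rodriguez (2023) align the report with the human's own confidence. Levy et al. (2022) study a sender who exploits correlation neglect to manipulate beliefs. Our design problem is a form of Bayesian persuasion (Kamenica and Gentzkow, 2011), and the idea of pooling distant signals comes from that literature (Rayo and Segal, 2010; Goldstein and Leitner, 2018; Guo and Shmaya, 2019; Kolotilin et al., 2023). The new contributions are the exact exponent, the trust threshold and the bounds above. Section 2 gives the model, Section 3 the results, and the appendices the proofs.

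## 2 Model

The state $Y\in\{0,1\}$ is uniform, and $P_y,\mathbb E_y$ denote probability and expectation given $Y=y$. Cues are independent given $Y$. Let $U$, $S$ and $V$ be the total log-likelihood ratios of the cues held by the human only, by both agents, and by the AI only. The agents' log-odds are
$$\ell_H=U+S,\qquad \ell_A=S+V .$$
Cues are Gaussian, except where Theorem 3.4 says otherwise. Then, by Lemma 2.1 of Kong et al.,
$$
\begin{pmatrix}\ell_H\\ \ell_A\end{pmatrix}\Big|\,Y\sim\mathcal N\!\left((2Y-1)\begin{pmatrix}\tau_H\\ \tau_A\end{pmatrix},\begin{pmatrix}2\tau_H&2\lambda\tau_A\\ 2\lambda\tau_A&2\tau_A\end{pmatrix}\right),
$$
where $\tau_H,\tau_A>0$ are the *capabilities* and the *overlap* $\lambda$ is the shared fraction of the AI's cues. A deployment $(\tau_H,\tau_A,\lambda)$ is *interior* if $0<\lambda<1$ and $\lambda\tau_A<\tau_H$, that is, if $U$, $S$ and $V$ are all informative.

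### 2.1 Disclosure and the Worker's Decision Rule

**Definition 2.1 (Calibrated policy).** A *policy* produces a real report $M$ from $\ell_A$ and an independent random seed. It is *calibrated* if $P(Y=1\mid M)=e^M/(1+e^M)$, or equivalently if
$$P_1(M\in D)=\mathbb E_0\big[e^M\mathbf 1\{M\in D\}\big]\quad\text{for all Borel sets }D. \tag{1}$$
It is *monotone* if $M$ is a deterministic nondecreasing function of $\ell_A$.

Full disclosure ($M=\ell_A$) and withholding ($M=0$) are calibrated and monotone.

**Assumption 2.2 (Worker's behavior).** Under every policy, the worker answers $\hat Y=\mathbf 1\{\ell_H+\hat\beta M>0\}$, where her trust $\hat\beta>0$ is fixed.

This is the correlation-neglect rule of Kong et al., applied to the report she sees. We write $\mathcal E(M)=P(\hat Y\ne Y)$. The policy may depend on $\hat\beta$ and on the joint law of the signals.

### 2.2 Benchmarks

The human alone and the AI alone have error $\Phi(-\sqrt{\tau/2})$ with $\tau=\tau_H$ and $\tau=\tau_A$. Three further benchmarks have errors of the same form.

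**Full disclosure.** Here
$$\tau_{\rm full}=\frac{(\tau_H+\hat\beta\tau_A)^2}{\tau_H+\hat\beta(\hat\beta+2\lambda)\tau_A}.$$
Kong et al. (Section 3.2) show that $\tau_{\rm full}<\tau_H$ exactly when $\tau_A<\tau_{\rm aug}:=(\hat\beta+2\lambda-2)\tau_H/\hat\beta$. They also show that for every $\hat\beta>0$ and $\lambda\in(0,1)$, some interior deployments have $\tau_{\rm full}<\tau_A$.

**Bayes-rational (BR).** The best rule based on $(\ell_H,\ell_A)$ follows the sign of $\ell_H+\omega\ell_A$, where $\omega=(1-\lambda)\tau_H/(\tau_H-\lambda\tau_A)$. Its error $\mathcal E_{\rm BR}$ corresponds to
$$\tau_{\rm BR}=\tau_H+\frac{(1-\lambda)^2\tau_A}{1-\lambda^2\tau_A/\tau_H}.$$

**Pooled evidence.** An observer of $U+S+V$ has error $\mathcal E_\cup$, corresponding to $\tau_\cup=\tau_H+(1-\lambda)\tau_A$.

In interior deployments, $\max\{\tau_H,\tau_A\}<\tau_{\rm BR}<\tau_\cup$. The report $\omega\ell_A/\hat\beta$ would make the worker Bayes-rational, so calibration is the designer's only obstacle.

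## 3 Analysis

### 3.1 Performance Objective

Let $\mathcal E_n$ denote error in the deployment $(n\tau_H,n\tau_A,\lambda)$. The team's *effective capability* under the best calibrated policy is
$$\tau_{\rm cal}:=\lim_{n\to\infty}-\frac4n\log\ \inf_{M\text{ calibrated}}\mathcal E_n(M).$$
The factor 4 makes the corresponding limit for each benchmark equal to its $\tau$. Thus $\tau_{\rm cal}>\tau_A$ means that the team's error is exponentially smaller than the AI's as $n$ grows.

Write $u_+=\max\{u,0\}$, and define
$$k=\frac{\sqrt{\tau_H}}2,\qquad r=\frac{\sqrt{\tau_A}}2,\qquad \rho=\frac{\lambda r}{k},\qquad b=\frac{\hat\beta}{4k},\qquad F(x,\theta)=x^2+\frac{(k+\theta+\rho x)_+^2}{1-\rho^2}.$$

**Theorem 3.1 (Exact exponent).** *Let $0\le\lambda<1$, $\lambda\tau_A<\tau_H$ and $\hat\beta>0$. The limit $\tau_{\rm cal}$ exists and equals $4\min_{0\le z\le r}W(z)$, where*
$$
W(z)=\max_{\substack{0\le x_1\le r-z\\ 0\le x_0\le r+z}}\ \min\big\{F(z-r,\theta),\ F(-z-r,-\theta),\ F(x_1,\theta),\ F(x_0,-\theta)\big\},\qquad \theta=b(x_0^2-x_1^2). \tag{2}
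$$

To read the formula, let $z=\ell_A/(4nr)$ be the AI's normalized evidence. It has probability about $e^{-n(r-z)^2}$ in state 1 and $e^{-n(r+z)^2}$ in state 0. The report it usually receives has probabilities $e^{-nx_1^2}$ and $e^{-nx_0^2}$, which cannot be smaller. Calibration forces that report to be $n(x_0^2-x_1^2)$, which moves the worker's normalized threshold by $\theta$.

The first two terms in (2) are her error exponents on cases with evidence $z$. The last two concern the other cases that receive the same report in order to keep it calibrated. We call these cases *fillers*. They are best drawn from the tails of the AI's evidence, where shared cues make the worker likely to be right whatever she is told.

### 3.2 Phase Diagram

**Theorem 3.2 (Phase diagram under calibrated disclosure).** *Let $\beta^\star=(1+\sqrt2)/4$. For interior deployments:*

1. *(No impairment.) $\tau_{\rm cal}>\tau_H$ for every $\hat\beta>0$.*
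2. *(Trust threshold.) If $\hat\beta\ge\beta^\star$, then $\tau_{\rm cal}>\tau_A$. If $\hat\beta<\beta^\star$, then $\tau_{\rm cal}<\tau_A$ whenever $(\lambda,\tau_A/\tau_H)$ is close enough to $\big(1/(2\sqrt2),\,2\sqrt2\big)$.*
3. *(An explicit automation region.) $\tau_{\rm cal}<\tau_A$ whenever $1+\hat\beta(1-\lambda/2)^2\,\tau_A/\tau_H<\sqrt{\tau_A/\tau_H}$.*
4. *(Full recovery.) $\tau_{\rm cal}=\tau_{\rm BR}$ if $\hat\beta=1$, or if $\lambda\ge\max\{1/2,\ 1-\hat\beta/2\}$.*

*Without overlap ($\lambda=0$), $\tau_{\rm cal}=\tau_{\rm BR}$ holds only for $\hat\beta=1$.*

**Insight 1: (Impairment Region) Overlap makes the worker's bias correctable.** For $\hat\beta\le1$, part 4 covers every overlap level at which full disclosure can impair the worker. The shared cues cause her double-counting, but they also tell the AI which cases can safely serve as fillers. With no overlap, any $\hat\beta\ne1$ leaves a gap to the Bayes-rational exponent.

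**Insight 2: (Automation Region) Automation survives only under substantial undertrust.** For $\hat\beta\ge\beta^\star$, every interior deployment is complementary. The obstruction below $\beta^\star$ is that (1) implies $P_0(M\ge m)\le e^{-m}$. This caps the report that moderately favorable evidence can usually receive, and the cap can be too low to move an undertrusting worker. For example, by part 3, automation wins in every interior deployment with $\tau_A=4\tau_H$ and $\hat\beta\le1/4$. The ChatBench estimate of Kong et al., $\hat\beta=0.285$, is below $\beta^\star$.

**Insight 3: Coarsening barely moves the impairment boundary.** The policies behind Theorem 3.2 give the same report to weak and to very strong evidence. Monotone policies cannot do this without also pooling everything in between.

**Proposition 3.3 (Lower bound for monotone policies).** *In an interior deployment with $\tau_A\le\tau_{\rm aug}/(1+\hat\beta^2/16)$, every sequence of monotone calibrated policies satisfies*
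$$\limsup_{n\to\infty}-\frac4n\log\mathcal E_n(M_n)\le\tau_H .$$

Full disclosure is monotone and beats the human once $\tau_A>\tau_{\rm aug}$. The threshold of Kong et al. is therefore optimal among monotone policies up to the factor $1+\hat\beta^2/16$.

### 3.3 Welfare at Finite Capability

At $\hat\beta=1$, the worker's whole loss against the Bayes-rational benchmark is what Kong et al. call the correlation-neglect cost. We now bound the part of this cost that disclosure cannot remove. Let $B_\cup=\mathbb E_0\,e^{(U+S+V)/2}$ be the Bhattacharyya coefficient of the pooled cues.

**Theorem 3.4 (Residual cost of correlation neglect).** *Let $\hat\beta=1$. Allow arbitrary conditionally independent cues, each with mutually absolutely continuous laws in the two states. For every measurable $g:\mathbb R\to\mathbb R$ there is a calibrated policy $M$ with*
$$\mathcal E(M)\le\mathcal E\big(g(\ell_A)\big)+8B_\cup .$$
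*In every interior Gaussian deployment there is a calibrated policy with*
$$\mathcal E(M)\le\mathcal E_{\rm BR}+16\,\mathcal E_\cup\le17\,\mathcal E_{\rm BR}.$$

Since $\tau_\cup>\tau_{\rm BR}$, the ratio of this policy's error to the Bayes-rational error tends to 1 exponentially fast in $n$. For the best of withholding, full disclosure and automation, the same ratio grows exponentially unless $\tau_A=\tau_H$.

The construction moves reports toward $g(\ell_A)$ by at most $-2\log\mathbb E_0e^{S/2}$ and restores calibration with fillers. For Gaussian cues this allowance is $\lambda\tau_A/2$, so it is proportional to the amount of shared evidence.

## 4 Conclusion

We determined the best error exponent that calibrated disclosure can give a correlation-neglecting worker in the Gaussian cue model. Across interior deployments it removes impairment at every trust level, and removes automation exactly when $\hat\beta\ge(1+\sqrt2)/4$.

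The results have limits. Theorems 3.1 and 3.2 and Proposition 3.3 concern exponents, and Theorem 3.4 is informative only when the pooled evidence is strong. The designer knows the model, uses only $\ell_A$, and leaves every decision to the worker. Fillers receive reports that can differ sharply from the AI's own assessment, which a worker might notice. Whether her trust would stay fixed under such a policy is an empirical question that we have not tested.

## A Proofs for Section 3.1

Write $R=\sqrt{\tau_{\rm BR}}/2$. The parameter restrictions give $\rho k=\lambda r<r$ and $\rho r<k$, so $0\le\rho<1$. The following facts come directly from the definition of $F$.

**(F1)** $F$ is continuous, jointly convex, nondecreasing in $\theta$, and at least $x^2$. As a function of $x$, it decreases until $x=-\rho(k+\theta)_+$, where it equals $(k+\theta)_+^2$, and increases afterwards.

**(F2)** $F(-r,0)=R^2$. For $\theta\le0$, $F(\cdot,\theta)$ is decreasing on $(-\infty,-r]$.

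**(F3)** We have
$$F(x,\theta)\le\frac{x^2+2\rho x(k+\theta)+(k+\theta)^2}{1-\rho^2}=(k+\theta)^2+\frac{(x+\rho(k+\theta))^2}{1-\rho^2},$$
with equality if $x\ge-r$ and $\theta\ge0$.

At scale $n$, put $Z=\ell_A/(4nr)$ and $X=\ell_H/(4nk)$. The worker answers 1 when $X+bM/n>0$. Under $P_1$,
$$Z\sim\mathcal N\Big(r,\frac1{2n}\Big),\qquad X\mid Z=r+x\ \sim\ \mathcal N\Big(k+\rho x,\frac{1-\rho^2}{2n}\Big).$$
Under $P_0$, the pair $(-Z,-X)$ has this law. Hence, locally uniformly in $(x,\theta)$,
$$P_1(X\le-\theta\mid Z=r+x)=e^{-n[F(x,\theta)-x^2]+o(n)}, \tag{3}$$
and the left side is nonincreasing in $x$. Also, for any Borel set $T$,
$$P_1(Z\in T,\ X\le-\theta)\le\exp\Big(-n\inf_{\zeta\in T}F(\zeta-r,\theta)\Big). \tag{4}$$
Indeed, $Q=(Z-r)^2+(X-k-\rho(Z-r))^2/(1-\rho^2)$ is at least $F(Z-r,\theta)$ when $X\le-\theta$, and $2nQ$ is chi-squared with two degrees of freedom.

**Proof of Theorem 3.1.** The function $W$ is continuous. Let $\gamma^*=\min W$. At $z=0$, one of the first two terms of (2) is at most $F(-r,0)$, so $\gamma^*\le R^2$.

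*Step 1: Locating a report.* Take any calibrated policies $M_n$, and a subsequence along which $-\frac1n\log\mathcal E_n(M_n)\to\gamma$. Fix $z\in[0,r]$. Let $K_n$ be the law of the report when $Z$ is uniform on $[z,z+1/n]$. On this interval the density of $Z$ is $e^{-n(r-z)^2+o(n)}$ under $P_1$ and $e^{-n(r+z)^2+o(n)}$ under $P_0$.

By (1), both $P_0(M_n>Cn)$ and $P_1(M_n<-Cn)$ are at most $e^{-Cn}$. Taking $C=4r^2+1$ gives $K_n([-Cn,Cn])\to1$. So there are unit intervals $D_n$ meeting $[-Cn,Cn]$ with $K_n(D_n)=\Omega(1/n)$. Pass to a further subsequence along which $D_n/n$ shrinks to a point $m$ and
$$-\tfrac1n\log P_y(M_n\in D_n)\to x_y^2,\qquad x_y\ge0,\quad y=0,1 .$$
The density estimates give $x_1\le r-z$ and $x_0\le r+z$. Equation (1) gives $m=x_0^2-x_1^2$. Put $\theta=bm$.

*Step 2: Upper bound on the exponent.* Given $Z$, the report is independent of $(X,Y)$. Apply (3) and its state-0 counterpart on the event $\{Z\in[z,z+1/n],\ M_n\in D_n\}$. This gives
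$$\gamma\le F(z-r,\theta),\qquad \gamma\le F(-z-r,-\theta).$$
For $\varepsilon>0$,
$$P_1(Z>r+x_1+\varepsilon)\le e^{-n(x_1+\varepsilon)^2}=o\big(P_1(M_n\in D_n)\big).$$
So under $P_1$, most cases with a report in $D_n$ have $Z\le r+x_1+\varepsilon$. By (3) and its monotonicity, $\gamma\le F(x_1+\varepsilon,\theta)$. Letting $\varepsilon\to0$ gives $\gamma\le F(x_1,\theta)$, and symmetrically $\gamma\le F(x_0,-\theta)$. Thus $\gamma\le W(z)$ for every $z$.

*Step 3: The policy.* For each $z$ there is a feasible pair $(x_1,x_0)$ with $\theta\ge0$ and all four terms of (2) at least $\gamma^*$. To see this, start from a maximizer, and if $\theta<0$, raise $x_0$ to $x_1$, making $\theta=0$. The first and third terms do not fall, the fourth becomes equal to the third, and the second is at least $R^2$ by (F2).

Fix an integer $J$, and let $\delta=r/J$ and $z_j=j\delta$ for $0\le j\le J$. Choose such a pair $(x_{1j},x_{0j})$, with shift $\theta_j$, at each $z_j$. Define
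$$T_j=(-\infty,-r-x_{0j}]\ \cup\ [z_j,z_j+\delta]\ \cup\ [r+x_{1j},\infty).$$
Since $x_{1J}=0$, the $2J+2$ labeled sets $T_j$ and $-T_j$ cover the line. The policy picks a label uniformly among the sets containing $Z$, and reports that label's exact log-likelihood ratio. It is calibrated by construction.

*Step 4: Its error.* On $T_j$, label $j$ is picked with probability at least $1/(2J+2)$. Its probability therefore has exponent
$$\inf_{\zeta\in T_j}(\zeta-r)^2=x_{1j}^2+O(\delta)\ \text{ under }P_1,\qquad \inf_{\zeta\in T_j}(\zeta+r)^2=x_{0j}^2\ \text{ under }P_0 .$$
So its report satisfies $bM/n=\theta_j+O(\delta)+o(1)$. We check that both $F(\zeta-r,\theta_j)$ and $F(-\zeta-r,-\theta_j)$ are at least $\gamma^*-O(\delta)$ for all $\zeta\in T_j$.

- On the middle interval, this follows by continuity from the first two terms of (2).
- On the upper tail, $F(\zeta-r,\theta_j)\ge F(x_{1j},\theta_j)$ by (F1), and $F(-\zeta-r,-\theta_j)\ge F(-z_j-r,-\theta_j)$ by (F2).
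- On the lower tail, $F(\zeta-r,\theta_j)\ge F(\zeta-r,0)\ge R^2$ by (F2), and $F(-\zeta-r,-\theta_j)\ge F(x_{0j},-\theta_j)$ by (F1).

Because $F\ge x^2$, only a bounded range of $\zeta$ matters. Perturbing $\theta_j$ by $O(\delta)$ therefore costs only $O(\delta)$. By (4) and its state-0 counterpart, errors with label $j$ have exponent at least $\gamma^*-O(\delta)$. The mirrored labels are symmetric. Letting $J\to\infty$ completes the proof. ∎

## B Proofs for Section 3.2

**Lemma B.1.** *Let $0\le\rho<\min\{k,1\}$, $0\le x<1$, and $w=\rho x+\sqrt{(1-\rho^2)(1-x^2)}$. Then*
$$4k(w-k)<\beta^\star\big[(2-x)^2-(x-2\rho w)_+^2\big].$$

**Proof.** We have $w\le1$ and
$$x^2-2\rho xw+w^2=1-\rho^2. \tag{5}$$
The bracket is positive, so we may assume $w>k$.

*Case 1: $x\le2\rho w$.* If $k>x$, then
$$4k(w-k)\le4k(1-k)\le\tfrac12(2-k)^2<\beta^\star(2-x)^2,$$
because $(2-k)^2-8k(1-k)=(3k-2)^2$.

Now let $k\le x$. Since $w=\cos(\arcsin x-\arcsin\rho)$ is strictly increasing in $\rho\in[0,x]$, we have $w<w':=kx+\sqrt{(1-k^2)(1-x^2)}$. Put $k=\sin\xi$ and $z=1-x$. By Cauchy–Schwarz,
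$$4k(w'-k)=2\sqrt{1-x^2}\,\sin2\xi+2z\cos2\xi-2z\ \le\ 2\sqrt{2z}-2z\ \le\ \beta^\star(1+z)^2. \tag{6}$$
For the last inequality, put $y=\sqrt{2z}\in[0,\sqrt2]$. The ratio $(2\sqrt{2z}-2z)/(1+z)^2$ equals $4y(2-y)/(2+y^2)^2$. Its derivative has the sign of $(y+1)(y^2-4y+2)$, so its maximum is at $y=2-\sqrt2$, where it equals $\beta^\star$. Both inequalities in (6) are equalities when
$$z=3-2\sqrt2,\qquad k^2=\frac1{2\sqrt2}, \tag{7}$$
since then $\cos2\xi=\sqrt{z/2}$.

*Case 2: $x>2\rho w$.* Put $p=x-\rho w$. The bracket equals $4(1-p)(1-\rho w)$. Since $3/5<\beta^\star$, it suffices to prove
$$k(w-k)\le\tfrac35(1-p)(1-\rho w).$$
By (5), $p^2=(1-\rho^2)(1-w^2)$. So $p>\rho w$ implies $N:=w^2+\rho^2<1$. Put $s=2\rho w/N$ and $c=(w^2-\rho^2)/N$. Then $s,c\in[0,1]$, $s^2+c^2=1$, and $p^2=(1-N/2)^2-N^2c^2/4$. Concavity of the square root gives
$$1-p\ge\frac N2\Big[1+\frac{Nc^2}{2(2-N)}\Big].$$
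Multiplying by $1-\rho w=(2-Ns)/2$ and using $2-Ns\ge2-N$,
$$(1-p)(1-\rho w)\ge\frac N2\Big[1-\frac{Ns}2+\frac{Nc^2}4\Big]\ge\frac N2\min\{1,G\},\qquad G:=1-\frac s2+\frac{c^2}4 .$$
Let $H=2k(w-k)/N$. From $k(w-k)\le w^2/4$ we get $H\le(1+c)/4<3/5$. It remains to show that $H\le\frac35G$.

If $c\ge1/2$, then $4s+3c\le5$ gives
$$\tfrac35G-H\ge\frac{7-6s-5c+3c^2}{20}\ge\frac{(2c-1)(3c+1)}{40}\ge0 .$$
If $c\le1/2$, then $k>\rho\ge w/2$, so $H\le2\rho(w-\rho)/N=s+c-1$. Using $s\le1-c^2/2$,
$$\tfrac35G-H\ge\frac{(1-2c)(3-4c)}{10}\ge0 .\qquad∎$$

**Proof of Theorem 3.2.** Since $W$ is continuous on $[0,r]$, a strict lower bound at each $z$ gives a strict lower bound on its minimum.

*Step 1: No impairment.* Take $x_0=x_1=r-z$, so that $\theta=0$. The second term of (2) is at least $R^2>k^2$. The last two are at least $F(0,0)=k^2/(1-\rho^2)>k^2$. By (F3), the first exceeds $k^2$ unless $z=(1-\lambda)r$. At that point $z>0$, so we can increase $x_0$ slightly. The first term is then at least $(k+\theta)^2>k^2$, and the others stay above $k^2$ by continuity.

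*Step 2: No automation when $\hat\beta\ge\beta^\star$.* Rescale the capabilities so that $r=1$. Then $\rho<k$, and we must show $W(z)>1$. At $z=0$, take $x_0=x_1=1$. The terms are $F(-1,0)=R^2>1$ and $F(1,0)>1$.

For $z>0$, let $x=1-z$, define $w$ as in Lemma B.1, and take
$$x_0=1+z,\qquad x_1=(x-2\rho w)_+ .$$
The second and fourth terms are at least $(1+z)^2>1$. We have $\theta>0$, and Lemma B.1 gives $k+\theta>w$. Hence the first term satisfies
$$F(-x,\theta)>x^2+\frac{(w-\rho x)^2}{1-\rho^2}=1 .$$
For the third term, (F3) gives $(1-\rho^2)F(x_1,\theta)>x_1^2+2\rho x_1w+w^2$. The right side equals $x(x-2\rho w)_++w^2$, which is at least $1-\rho^2$ by (5).

*Step 3: Automation when $\hat\beta<\beta^\star$.* Keep $r=1$, take $z$ and $k$ from (7), and let $x=1-z$ and $\rho=k$. This is the boundary point $\lambda=1/(2\sqrt2)$, $\tau_A/\tau_H=2\sqrt2$. There $4k(w-k)=\beta^\star(1+z)^2$, so
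$$k+b(1+z)^2<w .$$
With $z$ fixed, this strict inequality persists for nearby $(k,\rho)$. In any such interior deployment, every feasible pair in (2) has $\theta\le b(1+z)^2$. Thus $k+\theta<w$ and $F(-x,\theta)<1$, so $W(z)<1$.

*Step 4: The explicit region.* Put $\bar\theta=b(2-\lambda)^2r^2$. The hypothesis of part 3 says that $k+\bar\theta<r$. So $z=r-\rho(k+\bar\theta)$ lies in $[0,(1-\lambda)r]$. Every feasible pair has $\theta\le b(r+z)^2\le\bar\theta$. By (F1),
$$W(z)\le F(z-r,\bar\theta)=(k+\bar\theta)^2<r^2 .$$

*Step 5: Full recovery.* We always have $\tau_{\rm cal}\le\tau_{\rm BR}$. The case $\hat\beta=1$ follows from Theorem 3.4, which is proved independently in Appendix C. Now assume $\lambda\ge1/2$ and $\hat\beta\ge2(1-\lambda)$. By (F3),
$$F(0,0)-R^2=\frac{(2\lambda-1)r^2}{1-\rho^2}\ge0 .$$
Fix $z$, put $x=r-z$, and let $\theta$ be the least nonnegative number with $F(-x,\theta)\ge R^2$. By (F1) and $\tau_{\rm BR}\le\tau_\cup$,
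$$\theta\le R-k\le\frac{R^2-k^2}{2k}\le\frac{(1-\lambda)r^2}{2k}\le br^2 .$$
So $x_0^2=\min\{(r+z)^2,\ x^2+\theta/b\}$ and $x_1^2=x_0^2-\theta/b$ define a feasible pair with shift $\theta$ and $x_0\ge x$.

The first term of (2) is at least $R^2$ by the choice of $\theta$, and the third is at least $F(0,0)\ge R^2$. If $\theta=0$, the other two are at least $R^2$ by (F2) and (F1). If $\theta>0$, then $F(-x,\theta)=R^2$, and convexity gives
$$F(-z-r,-\theta)\ge2F(-r,0)-F(-x,\theta)=R^2,$$
$$F(x_0,-\theta)\ge F(x,-\theta)\ge2F(0,0)-F(-x,\theta)\ge R^2 .$$

*Step 6: No overlap.* Here $\rho=0$ and $R^2=r^2+k^2$. Suppose $W(z)\ge R^2$ for all small $z$. The maximizers satisfy
$$x_1^2+(k+\theta)_+^2\ge R^2,\qquad x_0^2+(k-\theta)_+^2\ge R^2 .$$
Together with $x_1\le r-z$ and $x_0\le r+z$, these force $\theta=rz/k+O(z^2)$. Substituting back gives $x_1^2=r^2-2rz+O(z^2)$ and $x_0^2=r^2+2rz+O(z^2)$. Then $\theta=b(x_0^2-x_1^2)=\hat\beta rz/k+O(z^2)$, so $\hat\beta=1$. ∎

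**Proof of Proposition 3.3.** Suppose that $-\frac1n\log\mathcal E_n(M_n)\to\gamma>k^2$ along a subsequence. Apply Steps 1 and 2 of the proof of Theorem 3.1 at $z_1=(1-\lambda)r$. They give $x_1\le\lambda r$ and $\gamma\le F(-\rho k,\theta)$. Since $F(-\rho k,0)=k^2$, we have $\theta>0$.

By monotonicity, the values of $Z$ with a report in $D_n$ form an interval. It covers a length $\Omega(n^{-2})$ of $[z_1,z_1+1/n]$. Along a further subsequence, its left endpoint tends to some $z_L\in[-\infty,z_1]$. For any real $\zeta\in[z_L,z_1]$, it contains subintervals of length $\Omega(n^{-2})$ converging to $\zeta$. State-0 errors on these subintervals give
$$\gamma\le F(-\zeta-r,-\theta). \tag{8}$$
If $z_L\le-z_1$, then $\zeta=-z_1$ gives $\gamma\le k^2$, a contradiction. So $d:=z_L+z_1$ lies in $(0,\,2(1-\lambda)r]$.

Put $e=2\lambda r+d$, so that $e\le2r$ and $d\le(1-\lambda)e$. The event $M_n\in D_n$ implies $Z\ge z_L-o(1)$, so $x_0\ge r+z_L=\lambda r+d$. Hence $\theta\ge\theta_0:=bde$.

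Apply (8) at $\zeta=z_L$, lower $\theta$ to $\theta_0$, and use (F3). With $q=\tau_A/\tau_H$,
$$
\begin{aligned}
(1-\rho^2)(\gamma-k^2)&\le d^2+2\rho d\theta_0+\theta_0^2-2k\theta_0(1-\rho^2)\\
&\le de\Big[(1-\lambda)\Big(1+\hat\beta\lambda q+\frac{\hat\beta^2q}4\Big)-\frac{\hat\beta}2(1-\lambda^2q)\Big]\\
&=\frac{\hat\beta de}{2\tau_H}\Big[\Big(1+(1-\lambda)\big(\tfrac{\hat\beta}2-(1-\lambda)\big)\Big)\tau_A-\tau_{\rm aug}\Big].
\end{aligned}
$$
The coefficient of $\tau_A$ is at most $1+\hat\beta^2/16$. The right side is therefore nonpositive, which contradicts $\gamma>k^2$. ∎

## C Proofs for Section 3.3

**Proof of Theorem 3.4.**

*Step 1: A Chernoff-type bound.* For a log-likelihood ratio $L$, define
$$B(L)=\mathbb E_0e^{L/2},\qquad \psi(L)=\sup_x\mathbb E_0\big[e^{L/2}e^{-|L+x|/2}\big]\le B(L)\le1 .$$
Both are unchanged when the two states are exchanged. Since $\min\{1,e^u\}=e^{u/2-|u|/2}$,
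$$e^xP_1(L\le-x)\le\mathbb E_0\min\{1,e^{L+x}\}\le e^{x/2}\psi(L). \tag{9}$$
For conditionally independent $L$ and $L'$,
$$\psi(L)\psi(L')\le\psi(L+L')\le\psi(L)B(L').$$
The first inequality follows from the triangle inequality, and the second by conditioning on $L'$.

Let $\psi_\cup=\psi(U+S+V)$ and $c=-2\log B(S)\ge0$. Let $\ell_A'$ be a copy of $\ell_A$ that is independent of $\ell_H$ given $Y$. Then $\ell_H+\ell_A'$ is distributed as $U+S+V$ plus an independent copy of $S$. Therefore
$$e^{c/2}\psi(\ell_H)\psi(\ell_A)\le e^{c/2}\psi(\ell_H+\ell_A')\le\psi_\cup. \tag{10}$$
Define $t$ by $e^{(t+c)/2}\psi(\ell_A)=1/4$. By (9), (10) and their state-0 counterparts,
$$P_1(\ell_H\le-t)\le4\psi_\cup,\qquad P_0(\ell_H\ge t)\le4\psi_\cup. \tag{11}$$
If $t\le0$, withholding has error at most $4\psi_\cup$, and so satisfies the bound (12) below. In Steps 2–4 assume $t>0$.

*Step 2: The target report.* Let $f(a)$ be the point nearest to $g(a)$ in the interval
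$$\Big[\min\{a,\max\{a-c,-t\}\},\ \ \max\{a,\min\{a+c,t\}\}\Big].$$
Then $|f(a)-a|\le c$ and $f(a)\ge\min\{g(a),a+c,t\}$. Moreover, $f(a)>a$ implies $f(a)\le t$, and $f(a)<a$ implies $f(a)\ge-t$.

Fillers will come from the disjoint events $C_+=\{\ell_A\ge t+c+\log4\}$ and $C_-=\{\ell_A\le-t-c-\log4\}$. By (9), $P_1(C_+)\ge1/2$ and $P_0(C_-)\ge1/2$. Abbreviate $f(\ell_A)$ to $f$. We have $f\ge t$ on $C_+$ and $f\le-t$ on $C_-$. Both
$$\Lambda_+=\log\frac{P_1(C_+)}{P_0(C_+)}\qquad\text{and}\qquad\Lambda_-=\log\frac{P_0(C_-)}{P_1(C_-)}$$
are at least $t+\log4$.

*Step 3: Restoring calibration.* For $(\eta_+,\eta_-)\in[0,1]^2$, let $\sigma=1-\eta_+\mathbf 1_{C_+}-\eta_-\mathbf 1_{C_-}$. Define the measures
$$\nu_+(D)=\mathbb E_0\Big[\sigma\,\frac{(e^{f}-e^{\ell_A})_+}{1-e^{f-\Lambda_+}}\,\mathbf 1\{f\in D\}\Big],\qquad \nu_-(D)=\mathbb E_1\Big[\sigma\,\frac{(e^{-f}-e^{-\ell_A})_+}{1-e^{-f-\Lambda_-}}\,\mathbf 1\{f\in D\}\Big].$$
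An integrand is taken to be zero where its numerator vanishes. Elsewhere its denominator is at least $3/4$. By (9),
$$\nu_+(\mathbb R)\le\tfrac43\,\mathbb E_0\min\{e^{\ell_A+c},e^t\}\le\tfrac43\,e^{(t+c)/2}\psi(\ell_A)=\tfrac13,$$
and likewise $\nu_-(\mathbb R)\le1/3$. The affine map
$$(\eta_+,\eta_-)\mapsto\Big(\frac{\nu_+(\mathbb R)}{P_1(C_+)},\ \frac{\nu_-(\mathbb R)}{P_0(C_-)}\Big)$$
thus sends the unit square into itself. Take a fixed point, which exists by Brouwer's theorem.

The policy is as follows. On $C_\pm$, with probability $\eta_\pm$, it reports an independent draw from the normalized measure $\nu_\pm$. In all other cases it reports $f$.

To verify (1), consider the signed measure $P_1(M\in dm)-e^mP_0(M\in dm)$. It has three contributions:

- Reports of $f$ contribute $\mathbb E_0[\sigma(e^{\ell_A}-e^f);\,f\in dm]$.
- Fillers from $C_+$ contribute $(1-e^{m-\Lambda_+})\,\nu_+(dm)=\mathbb E_0[\sigma(e^f-e^{\ell_A})_+;\,f\in dm]$.
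- Fillers from $C_-$ contribute $(e^{-\Lambda_-}-e^m)\,\nu_-(dm)=-\mathbb E_0[\sigma(e^{\ell_A}-e^f)_+;\,f\in dm]$.

These sum to zero, so the policy is calibrated.

*Step 4: Its error.* Consider state 1. Fillers from $C_-$ receive reports of at least $-t$, while $f\le-t$ there. So $M\ge f$ except on fillers from $C_+$. By Step 2 and (11), errors outside those fillers have probability at most
$$P_1\big(\ell_H+g(\ell_A)\le0\big)+\kappa_1+4\psi_\cup,\qquad \kappa_1:=P_1(\ell_H+\ell_A\le-c).$$
Errors on fillers from $C_+$ have probability
$$
\begin{aligned}
\int P_1(\ell_H\le-m\mid C_+)\,\nu_+(dm)&\le2\int P_1(\ell_H\le-m)\,\nu_+(dm)\\
&\le\tfrac83\,\mathbb E_0\min\{1,e^{\ell_H+f(\ell_A')}\}\\
&\le\tfrac83\,e^{c/2}\psi(\ell_H+\ell_A')\ \le\ \tfrac83\,\psi_\cup .
\end{aligned}
$$
The second line uses $\nu_+(dm)\le\frac43e^mP_0(f\in dm)$ and (9). The third uses $f(a)\le a+c$, (9) and (10). State 0 is symmetric, with $\kappa_0:=P_0(\ell_H+\ell_A\ge c)$. Therefore
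$$\mathcal E(M)\le\mathcal E\big(g(\ell_A)\big)+\tfrac12(\kappa_0+\kappa_1)+\tfrac{20}3\psi_\cup. \tag{12}$$

*Step 5: The double-counted sum.* Let $T=\ell_H+\ell_A=U+2S+V$. Since $\mathbb E_1e^{-S}=1$, we have
$$e^{-c/2}\,\mathbb E_1e^{-T/2}=B(S)B(U)B(V)=B_\cup .$$
Let $\widetilde{\mathbb E}$ denote expectation under $P_1$ reweighted in proportion to $e^{-T/2}$. Then
$$\kappa_1\le\mathbb E_1\min\{1,e^{-(T+c)}\}=B_\cup\,\widetilde{\mathbb E}\,e^{-|T+c|/2}\le B_\cup. \tag{13}$$
The same bound holds for $\kappa_0$. Since $\psi_\cup\le B_\cup$, (12) proves the first claim.

For Gaussian cues, exponential reweighting preserves Gaussianity and variance. Hence $\psi_\cup=B_\cup\sup_x\mathbb E\,e^{-|N+x|/2}$ with $N\sim\mathcal N(0,2\tau_\cup)$. A convolution of symmetric unimodal functions is largest at zero, so
$$\psi_\cup=\mathbb E_0\min\{1,e^{U+S+V}\}=2\mathcal E_\cup .$$
In (13), $T$ is Gaussian with variance at least $2\tau_\cup$, so it is distributed as $N$ plus an independent term. Conditioning on that term gives $\kappa_1\le\psi_\cup$, and likewise $\kappa_0\le\psi_\cup$. Taking $g(a)=\omega a$ in (12) yields $\mathcal E(M)\le\mathcal E_{\rm BR}+16\,\mathcal E_\cup$. ∎
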